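# Optimal Scaling Factors for Gaussian Process Uniform Error Bounds with Unknown Lengthscales

Claude

*Autonomous unpublished manuscript*

## Abstract

A common safeguard against unknown Gaussian process lengthscales is to compute the error bound from the shortest plausible ones. The known justification inflates the posterior variance by the product of the lengthscale ratios. This factor is exponential in the input dimension and is dropped in practice. We determine when it may be dropped. For differentiable radial and product kernels, the optimal factor is either exactly one in every dimension or grows exponentially. The Gaussian kernel is the only radial kernel of the first kind. For product kernels, an explicit positivity condition decides, and all Matérn factors satisfy it. For radial Matérn kernels of smoothness above one, the product of the ratios is sharp, and no stationary Gaussian process tracks the worst-case variance within a subexponential factor. Below smoothness one, the factor is polynomial in the dimension, whatever the ratios. For control-affine models, we obtain an exact variational formula and characterize the kernels with monotone posterior variance.

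## 1. Introduction

Safety certificates based on Gaussian processes (GPs) bound the regression error by a multiple of the posterior standard deviation (Srinivas et al., 2012; Lederer et al., 2019). The standard deviation depends on lengthscales that are rarely known. Since a shorter lengthscale describes a more variable function, it is natural to expect that underestimating the lengthscales makes the certificate more cautious.

Capone et al. (2022) turned this expectation into a guarantee. For lengthscales in a box $\vartheta'\le\vartheta\le\vartheta''$, their Lemma 3.3 gives

$$\sigma_\vartheta^2(x)\le\Big(\prod_{i=1}^d\frac{\vartheta_i''}{\vartheta_i'}\Big)\sigma_{\vartheta'}^2(x).$$

One additional GP therefore covers the whole box. However, if every lengthscale is known up to a factor $R$, the guarantee costs $R^d$. Their experiments omit this cost, based on numerical evidence that it is unnecessary for the Gaussian kernel. Capone et al. (2023, Assumption 4.1) assume the same monotonicity in order to calibrate GPs. This raises the question of whether the exponential factor comes from the proof, from the choice of the additional GP, or from the problem itself.

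**Related work.** The product of the ratios goes back to the comparison of reproducing kernel Hilbert space (RKHS) norms by Bull (2011). It also enters regret bounds for Bayesian optimization with unknown lengthscales (Berkenkamp et al., 2019; Ziomek et al., 2024). Beckers et al. (2018) and Fiedler et al. (2021) give error bounds under kernel misspecification. Stein (1999) and Tuo & Wang (2020) study misspecified prediction for dense designs, and Sanz-Alonso (2026) analyzes how an isotropic Matérn lengthscale affects the regression risk. These works do not identify the best constant in the variance comparison. Kernels other than the Gaussian are of particular interest: the radial Matérn kernel with $\nu=5/2$ is a standard choice (Snoek et al., 2012), and there are independent reasons to avoid the Gaussian kernel (Karvonen & Oates, 2026).

**Our contribution.** We prove the monotonicity observed for the Gaussian kernel and show that it is exceptional. Every other differentiable radial kernel needs an exponential factor. For smooth Matérn kernels, the constant of Capone et al. (2022) is sharp, and the exponential loss persists however the additional stationary GP is chosen. We also identify two remedies. Products of one-dimensional Matérn kernels need no factor at all, and rough radial kernels need only a polynomial one. Finally, we solve the comparison problem exactly for control-affine models.

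## 2. Gaussian Processes

We model $f:\mathbb R^d\to\mathbb R$ as a centered GP with kernel $k_\vartheta(x,x')=k((x-x')/\vartheta)$. Products, quotients and inequalities of vectors are componentwise. The following is assumed throughout.

**Assumption 2.1.** The function $k$ is strictly positive, and $k(x)=\int e^{i\omega^\top x}S(\omega)\,d\omega$ for an even probability density $S$.

We call $k$ *differentiable* if $f$ is mean-square differentiable, that is, if $k\in C^2$. A *design* is a finite list $x_1,\dots,x_N\in\mathbb R^d$, with repetitions allowed. The data $\mathcal D$ consist of $y_i=f(x_i)+\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,\sigma_n^2)$ are independent and $\sigma_n>0$ is fixed. With Gram matrix $K_\vartheta$ and cross-covariance vector $\mathbf k_\vartheta(x)$, the posterior mean and variance are

$$\mu_\vartheta(x)=\mathbf k_\vartheta(x)^\top(K_\vartheta+\sigma_n^2I)^{-1}y,\qquad \sigma_\vartheta^2(x)=1-\mathbf k_\vartheta(x)^\top(K_\vartheta+\sigma_n^2I)^{-1}\mathbf k_\vartheta(x).$$

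### 2.1. Choosing the Kernel

There are two standard ways of defining a kernel in all dimensions at once. A *product kernel* is $k(x)=\prod_i\kappa(x_i)$ for a one-dimensional kernel $\kappa$. A *radial kernel* is

$$k(x)=\int_0^\infty e^{-t\|x\|^2}\,\eta(dt)\tag{1}$$

for a probability measure $\eta$ on $(0,\infty)$. By Schoenberg (1938), (1) covers every normalized continuous function of $\|x\|$ that vanishes at infinity and is positive definite in all dimensions. The usual examples are the following.

- For the Gaussian kernel, $\eta$ is a point mass.
- For the Matérn kernel, $\eta$ has density proportional to $t^{-1-\nu}e^{-1/(4t)}$.
- For the rational quadratic kernel, $\eta$ is a gamma law.
- For the powered exponential kernel $e^{-\|x\|^{2\nu}}$ with $0<\nu<1$, $\eta$ is a positive stable law.

A radial kernel is differentiable exactly when $\eta$ has finite mean. For the Matérn kernel, this means $\nu>1$.

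## 3. Uniform Error Bounds for Unknown Lengthscales

We first relate robust error bounds to a single constant and then determine how this constant behaves. All proofs are given in the appendix.

For $\vartheta'\le\vartheta$, put $r=\vartheta/\vartheta'$ and $\Pi(r)=\prod_ir_i$. Define

$$\gamma(r)=\sup_{\text{designs},\,x}\frac{\sigma_\vartheta(x)}{\sigma_{\vartheta'}(x)},\qquad \Gamma_d(R)=\sup_{r\in[1,R]^d}\gamma^2(r).$$

Rescaling the inputs shows that the first supremum depends only on $r$. The empty design gives $\gamma(r)\ge1$. We use the probabilistic setting of Capone et al. (2022).

**Assumption 3.1.** The lengthscales are drawn from a hyperprior, and $f$ is then drawn from the GP with kernel $k_\vartheta$. For a domain $\mathcal X$ and $\rho\in(0,1)$, a function $\beta$ is available such that, given $\vartheta$ and $\mathcal D$, the bound $|f-\mu_\vartheta|\le\beta^{1/2}(\vartheta)\sigma_\vartheta$ holds on $\mathcal X$ with probability at least $1-\rho$.

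**Theorem 3.2.** *Let Assumption 3.1 hold, let $\mathcal B=[\vartheta',\vartheta'']$, and suppose that $\bar\gamma=\sup_{\vartheta\in\mathcal B}\gamma(\vartheta/\vartheta')$ is finite.*

*(a) If $\vartheta_0\in\mathcal B$ and $\mathrm P(\vartheta\in\mathcal B\mid\mathcal D)\ge1-\delta$, then with posterior probability at least $(1-\delta)(1-\rho)$,*

$$|f(x)-\mu_{\vartheta_0}(x)|\le\bar\gamma\Big(\sup_{\mathcal B}\beta^{1/2}+\frac{2\|y\|}{\sigma_n}\Big)\sigma_{\vartheta'}(x)\qquad\forall x\in\mathcal X.$$

*(b) There are a design, a point $x$ and $\vartheta\in\mathcal B$ such that, given $\vartheta$ and any $y$, every interval of half-width $\bar\beta^{1/2}\sigma_{\vartheta'}(x)$ contains $f(x)$ with probability at most $\bar\beta^{1/2}/\bar\gamma$, for all $\bar\beta>0$.*

Thus $\bar\gamma$ can replace the factor in Theorem 3.7 of Capone et al. (2022), and no choice of predictor removes it. The next lemma provides upper bounds. We write $k_1\succeq k_2$ if $k_1-k_2$ is a positive semidefinite kernel.

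**Lemma 3.3.** *Let $\gamma_M(r)$ be the infimum of all $c>0$ for which some $m:\mathbb R^d\to\mathbb R$ with $m(0)=1$ satisfies*

$$c^2k(x-x')\succeq m(x)m(x')\,k\big((x-x')/r\big).\tag{2}$$

*Then $\gamma(r)\le\gamma_M(r)$. If $k(x)/k(x/r)$ is a positive definite function, then $\gamma_M(r)=1$.*

For radial kernels, the choice $m\equiv1$ gives the known bound $\gamma^2(r)\le\Pi(r)$. The second statement is the argument behind the determinant inequality of Oppenheim (1930). We can now state our main result.

**Theorem 3.4.** *Let $k$ be radial and fix $R>1$.*

*(a) If $k$ is Gaussian, then $\Gamma_d(R)=1$ for all $d$. Otherwise $\Gamma_d(R)\to\infty$ as $d\to\infty$.*

*(b) If $k$ is differentiable and not Gaussian, then $\Gamma_d(R)\ge ce^{cd}$ for all $d$, where $c>0$ depends only on $\eta$ and $R$.*

*(c) If $k$ is differentiable and $\eta$ has unbounded support, then*

$$\gamma^2(r)=\Pi(r)$$

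*whenever at least two entries of $r\ge1$ equal one. In particular, $R^{d-2}\le\Gamma_d(R)\le R^d$.*

*(d) Suppose that, for large $t$, $\eta$ has a density between two positive multiples of $t^{-1-\nu}$, where $0<\nu<1$. Then $\Gamma_d(R)\le Cd^{1+\nu}$, where $C$ depends only on $\eta$.*

Part (c) says that shorter lengthscales can make a GP far *more* confident. In the designs that we construct, the quantity of interest is seen through a rough field that acts as noise. Shortening the lengthscales places $\Pi(r)$ times as many effectively independent samples of this noise in the same region.

*Remark 3.5.* A uniform safety margin does little to repair this for Matérn kernels. Their spectral densities give $\sigma^2_{\vartheta'/a}\le a^{2\nu}\sigma^2_{\vartheta'}$ for $a\ge1$. Hence $\gamma^2(ar)\ge a^{-2\nu}\Pi(r)$ in the setting of (c), and the margin $a$ would itself have to be exponential.

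### 3.1. Extension to Arbitrary Bounding Kernels

One might hope that $k_{\vartheta'}$ is simply the wrong kernel for the additional GP. The next result shows that every stationary choice is exponentially loose on some design.

**Theorem 3.6.** *Let $k$ be the radial Matérn kernel with $\nu>1$, and let $d\ge3$. Let $\sigma_\dagger^2$ be the posterior variance of a GP with any continuous stationary kernel $k_\dagger$ and any noise variance. Suppose that*

$$\max_{\vartheta\in[1,R]^d}\sigma_\vartheta^2(x)\le\sigma_\dagger^2(x)\le C\max_{\vartheta\in[1,R]^d}\sigma_\vartheta^2(x)\tag{3}$$

*for all designs and all $x$. Then, for some $c_\nu>0$ depending only on $\nu$,*

$$C\ge\frac{c_\nu}{d}\Big(1+\sqrt{\tfrac{2}{\pi e}}\,\log R\Big)^{d-2}.$$

For the Gaussian kernel, in contrast, (3) holds with $C=1$.

### 3.2. Product Kernels

Product kernels obey the same dichotomy as differentiable radial kernels, but many more of them fall on the favorable side. The criterion is

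$$\kappa(x-x')\succeq\frac{\kappa(x)\kappa(x')}{\kappa(x/a)\kappa(x'/a)}\,\kappa\Big(\frac{x-x'}a\Big)\qquad\text{for all }a>1.\tag{4}$$

**Theorem 3.7.** *Let $k(x)=\prod_i\kappa(x_i)$ and fix $R>1$. If (4) holds, then $\Gamma_d(R)=1$ for all $d$. If (4) fails and $\kappa$ is differentiable, then $\Gamma_d(R)\ge ce^{cd}$ for some $c>0$. All Matérn, rational quadratic and powered exponential factors satisfy (4).*

### 3.3. Discussion

The upper bounds hold for every design, so they apply to adaptively collected data and to boxes computed from those data. The lower bounds are worst-case statements about a given box. They do not assert that a credible box computed from the extremal data would be wide.

Since $\sigma_\vartheta^2\ge\sigma_n^2/(N+\sigma_n^2)$, an exponential ratio requires exponentially many or exponentially precise measurements. The divergence in Theorem 3.4(a), however, already occurs with $N=d/2$ noisy measurements.

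We do not optimize the term $2\|y\|/\sigma_n$ or the exponent in Theorem 3.4(d). We also do not determine the growth rate of $\Gamma_d$ at the borderline $\nu=1$.

## 4. Control-Affine Models

Learning-based controllers often model the drift and the input gains together (Castañeda et al., 2021):

$$f(x,u)=f_0(x)+\sum_{j=1}^pu_jf_j(x).$$

We take $f_0,\dots,f_p$ to be independent GPs with kernel $k_\vartheta$, so that $f$ has kernel $k_\vartheta(x,x')(1+u^\top u')$. Let $\gamma_p(r)$ be the optimal factor for this model over designs in $\mathbb R^d\times\mathbb R^p$. In particular, $\gamma_0=\gamma$. In this setting, the sufficient condition of Lemma 3.3 is also necessary.

**Theorem 4.1.** *For every kernel satisfying Assumption 2.1, $\sup_p\gamma_p(r)=\gamma_M(r)$.*

This yields a characterization with no smoothness or structural hypothesis.

**Theorem 4.2.** *The posterior variance is non-increasing in every lengthscale, for all designs and all $p$, if and only if $k(x)=\prod_i\kappa_i(x_i)$ and each $\kappa_i$ satisfies (4).*

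For the common radial kernels, we can compute the optimal factor over a box in closed form. One control input suffices.

**Theorem 4.3.** *Let $k$ be a radial Matérn kernel with any $\nu>0$, a rational quadratic kernel, or a powered exponential kernel. Put $R_i=\vartheta_i''/\vartheta_i'$. For every $p\ge1$,*

$$\sup_{\vartheta'\le\vartheta\le\vartheta''}\gamma_p^2(\vartheta/\vartheta')=\frac{\prod_iR_i}{\min_iR_i}.$$

*For $p=0$, the right-hand side is an upper bound.*

Thus exactly one ratio can be deleted from the product of Capone et al. (2022).

## 5. Results for Common Kernels

Table 1 collects the consequences of the preceding theorems. The previously known bound is $R^d$.

| Kernel | Scalar model | Control-affine model |
|---|---|---|
| Gaussian | $1$ | $1$ |
| Product of Matérn, rational quadratic or powered exponential factors | $1$ | $1$ |
| Radial Matérn with $\nu<1$, powered exponential | unbounded in $d$, at most $Cd^{1+\nu}$ | $R^{d-1}$ |
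| Radial Matérn with $\nu>1$, rational quadratic | between $R^{d-2}$ and $R^{d-1}$ | $R^{d-1}$ |

*Table 1. Optimal variance inflation when each lengthscale is known up to a factor $R>1$.*

For example, take $d=21$, $R=2$ and the practical choice $\bar\beta=2$. With the radial Matérn-$5/2$ kernel, Theorem 3.2(b) gives a design on which the supposedly cautious interval has coverage below $0.2\%$. With the product Matérn-$5/2$ kernel, this interval is never narrower than the one computed from the true lengthscales.

## 6. Conclusion

Whether short lengthscales are a safe default depends on the kernel. For the Gaussian kernel and for products of Matérn kernels, they give exactly the worst-case posterior variance. Every non-Gaussian differentiable radial kernel requires an exponential correction, and for smooth radial Matérn kernels no other stationary GP avoids it. When a safety certificate must cover a range of lengthscales in many dimensions, product kernels therefore have a provable advantage.

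## A. Proofs

### A.1. Preliminaries

We rescale so that $\vartheta'=\mathbf 1$ and $\vartheta=r$, and write $g_t(x)=e^{-t\|x\|^2}$. Restricting designs to a coordinate hyperplane shows that $\Gamma_d$ is non-decreasing in $d$.

We use three standard facts about RKHS norms (Aronszajn, 1950).

- If $k_1\succeq k_2$, then $\|\cdot\|_{k_1}\le\|\cdot\|_{k_2}$.
- Norms multiply under tensor products.
- For a spectral density $S$ on $\mathbb R^n$, the RKHS consists of the functions $g(x)=\int e^{i\omega^\top x}G(\omega)S(\omega)d\omega$ with $G\in L^2(S)$, and $\|g\|^2=\int|G|^2S=(2\pi)^{-2n}\int|\hat g|^2/S$. Here $\hat g(\omega)=\int g(x)e^{-i\omega^\top x}dx$.

The posterior variance has the variational forms

$$\sigma^2(x)=\min_w\Big\{\operatorname{Var}\Big(f(x)-\sum_iw_if(x_i)\Big)+\sigma_n^2\|w\|^2\Big\}=\sup_{g\ne0}\frac{g(x)^2}{\|g\|^2+\sigma_n^{-2}\sum_ig(x_i)^2},\tag{5}$$

and the minimizer satisfies $\mu(x)=w^\top y$. Given any family of noise-free linear observations, the conditional variance of a linear target $L$ is

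$$V=\sup\{L(g)^2:\ \|g\|\le1,\ \text{all observations vanish on }g\}.\tag{6}$$

It is also the infimum of the conditional variances over finite subfamilies.

Call such an experiment *admissible* if the observations and the target are values or directional derivatives of $f$, and $f$ itself is observed wherever a derivative is observed or targeted.

**Lemma A.1.** *Let $k_\dagger$ be a continuous stationary kernel. If $\sigma_r\le\sigma_\dagger$ for all designs, then this also holds for all noise-free designs. The latter implies $V_r\le V_\dagger$ for every admissible experiment, provided that both kernels are differentiable when derivatives occur. In particular, $V_r\le\gamma^2(r)V_{\mathbf 1}$. For experiments using only values, the same holds in control-affine models.*

*Proof.* Repeating each measurement $L$ times divides the noise variance by $L$. Letting $L\to\infty$ gives the first claim.

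For the second, it suffices to treat finitely many linearly independent observations. Replace each derivative by a difference quotient with step $\epsilon$. By admissibility, the result is a noise-free design, with the target variance scaled by $\epsilon^{-2}$ if the target is a derivative. All covariances converge as $\epsilon\to0$. Under $k_r$, the limiting Gram matrix is nonsingular, because a nonzero exponential polynomial vanishes only on a null set. Hence the conditional variance converges to $V_r$. Under $k_\dagger$, it is an infimum of continuous functions of the covariances, so its limit superior is at most $V_\dagger$.

Finally, $\gamma^2\sigma_{\mathbf 1}^2$ is the posterior variance for the kernel $\gamma^2k$ and noise variance $\gamma^2\sigma_n^2$. ∎

*Proof of Theorem 3.2.* By (5), $|\mu_\vartheta(x)|\le\|w\|\|y\|\le\sigma_\vartheta(x)\|y\|/\sigma_n$. On the event in Assumption 3.1, this gives

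$$|f-\mu_{\vartheta_0}|\le\beta^{1/2}(\vartheta)\sigma_\vartheta+(\sigma_\vartheta+\sigma_{\vartheta_0})\|y\|/\sigma_n.$$

Part (a) follows by integrating over $\vartheta\in\mathcal B$. For (b), choose a case with $\sigma_\vartheta(x)\ge\sqrt{2/\pi}\,\bar\gamma\,\sigma_{\vartheta'}(x)$. The conditional density of $f(x)$ is at most $1/(\sqrt{2\pi}\,\sigma_\vartheta(x))$, which gives the claim. ∎

*Proof of Lemma 3.3.* Translate the test point to $0$, and let $w$ be optimal in (5) for $k$. The diagonal of (2) gives $|m|\le c$. Use the weights $m(x_i)w_i$ for $k_r$. By (2) and $m(0)=1$, both terms in (5) grow by at most $c^2$.

If $q(x)=k(x)/k(x/r)$ is positive definite, then $q(x-x')\succeq q(x)q(x')$, since the difference is a conditional covariance. The Schur product theorem now gives (2) with $m=q$ and $c=1$. ∎

Multiplying (2) by $1+u^\top u'$ shows in the same way that $\gamma_p\le\gamma_M$ for all $p$. Composing two instances of (2) gives $\gamma_M(rr')\le\gamma_M(r)\gamma_M(r')$. For radial kernels, $k_r$ has spectral density $\Pi(r)S(r\omega)\le\Pi(r)S(\omega)$, so $\gamma_M^2(r)\le\Pi(r)$.

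**Lemma A.2.** *For radial Matérn, rational quadratic and powered exponential kernels, $\gamma_M(a\mathbf 1)=1$ for all $a\ge1$.*

*Proof.* Inverse gamma, gamma and positive stable laws are self-decomposable. See Halgreen (1979) for the first; the others are classical. This means that $T\sim\eta$ has the law of $T/a^2+T'$ for an independent $T'\ge0$. Hence $k(x)/k(x/a)=\mathbb E\,g_{T'}(x)$ is positive definite. ∎

### A.2. Proof of Theorem 3.4(a)

For the Gaussian kernel, $k(x)/k(x/r)=\exp(-t\sum_i(1-r_i^{-2})x_i^2)$ is positive definite, so Lemma 3.3 applies.

Now suppose that $\eta$ is not a point mass. We use a finite version of Lévy's determinism of isotropic fields on Hilbert space (see McKean, 1963). The functions $t\mapsto e^{-ts}$, $s\in[1,R^2]$, span a dense subspace of $L^2(\eta)$, by analyticity and uniqueness of Laplace transforms. Given $\epsilon>0$, choose finitely many $s_j\in[1,R^2]$ and $w_j$ with

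$$\int\Big(1-\sum_jw_je^{-ts_j}\Big)^2\eta(dt)\le\epsilon.$$

For each $j$, take $L$ inputs. Place every input in its own coordinate plane, on which $r=(R,1)$, so that $\|x\|^2=s_j$ and $\|x/r\|=1$.

Under $k$, predicting $f(0)$ by the $w_j$-weighted group averages gives $\sigma_{\mathbf 1}^2(0)\le\epsilon+(1+\sigma_n^2)\|w\|^2/L$. This is at most $2\epsilon$ for large $L$.

Under $k_r$, the rescaled inputs are orthonormal. The Gram matrix therefore dominates $(\int e^{-2t}d\eta)\mathbf 1\mathbf 1^\top$, and (5) gives

$$\sigma_r^2(0)\ge1-\frac{(\int e^{-t}d\eta)^2}{\int e^{-2t}d\eta}>0.$$

This bound does not depend on $\epsilon$. ∎

### A.3. Proof of Theorem 3.4(c)

We need the fact that prediction from a fine lattice is insensitive to low frequencies. This is a variant of results of Stein (1999, Chapter 3). The case $\ell=0$ below will be used for Theorem 4.3. Put $\mathcal J_0=\mathbb Z\setminus\{0\}$ and $\mathcal J_1=\mathbb Z$.

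**Lemma A.3.** *Let $\ell\in\{0,1\}$. Let $\kappa_\pm$ be kernels on $\mathbb R$ with even spectral densities $S_\pm$ having finite moments of order $2\ell$. Suppose that $S_+$ is positive, bounded and non-increasing on $[0,\infty)$, and that $S_-/S_+\to0$ at infinity. For every $\epsilon>0$, there are $h>0$, a function $\chi$, and a functional*

$$\lambda(F)=F^{(\ell)}(0)-\sum_{j\in\mathcal J_\ell}c_jF(jh)$$

*with finitely many terms, such that $\chi^{(\ell)}(0)=1$, $\chi=0$ on $h\mathcal J_\ell$, and*

$$\|\chi\|_{\kappa_+}^2\operatorname{Var}_{\kappa_++\kappa_-}\lambda\le1+\epsilon.$$

*Proof.* The variance of $\lambda$ is the squared $L^2(S_++S_-)$ norm of its symbol $\omega\mapsto\lambda(e^{i\omega\cdot})$. Choose $I=[-\Omega,\Omega]$ such that $S_-\le\epsilon S_+/2$ outside $I$. It suffices to find $\chi$ and a limit $e_0$ of such symbols with

$$e_0=0\text{ on }I,\qquad \|\chi\|_{\kappa_+}^2\int|e_0|^2S_+\to1\quad(h\to0).$$

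Let $\pi/h>\Omega$, $\omega_j=\omega+2\pi j/h$ and $P(\omega)=\sum_jS_+(\omega_j)$. Trigonometric polynomials are dense among the $2\pi/h$-periodic functions in $L^2(S_++S_-)$.

*Case $\ell=0$.* Let $A$ be the integral of $1/P$ over $[-\pi/h,\pi/h]$, and let $A'$ be the same integral with $I$ removed. Put

$$\chi(a)=\frac h{2\pi}\int e^{ia\omega}\frac{S_+}{P}\,d\omega.$$

Then $\chi(jh)=\delta_{j0}$ and $\|\chi\|^2=(h/2\pi)^2A$. Let $e_0$ be periodic, equal to zero on $I$ and to $2\pi/(hA'P)$ on the rest of $[-\pi/h,\pi/h]$. It is even and has mean one. Since $P$ is bounded below, the means of approximating cosine polynomials converge to one, so $e_0$ is a limit of symbols.

We have $\|\chi\|^2\int e_0^2S_+=A/A'$. This tends to one, because $A-A'\le2\Omega/S_+(\Omega)$, while $A\ge(2\pi/h)^2/\int S_+$ by Cauchy–Schwarz.

*Case $\ell=1$.* Put $e(\omega)=\omega-\sum_j\omega_jS_+(\omega_j)/P(\omega)$ and $s^2=\int e^2S_+$. The function $e$ is odd and satisfies

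$$\sum_je(\omega_j)S_+(\omega_j)=0.\tag{7}$$

Thus $e$ is the residual of projecting $\omega$ onto the periodic functions in $L^2(S_+)$, and $0<s<\infty$. It follows that $\chi(a)=s^{-2}\int\sin(a\omega)\,eS_+\,d\omega$ vanishes on $h\mathbb Z$, with $\chi'(0)=1$ and $\|\chi\|=1/s$.

Since $|\omega_j|\ge|j|\pi/h$ for $\omega\in I$, monotonicity of $S_+$ gives

$$\theta:=\sup_{\omega\in I}\frac{\sum_{j\ne0}S_+(\omega_j)}{S_+(\omega)}\le\frac{h\int S_+}{\pi S_+(\Omega)}\to0.$$

By (7) and Cauchy–Schwarz, $e(\omega)^2S_+(\omega)\le\theta\sum_{j\ne0}e(\omega_j)^2S_+(\omega_j)$ on $I$. Hence $\int_Ie^2S_+\le\theta s^2$.

Let $\tilde e$ be the periodic extension of $e1_I$. Then $\int\tilde e^2S_+\le(1+\theta)\theta s^2$. The function $e_0=i(e-\tilde e)$ vanishes on $I$, and by orthogonality $\int|e_0|^2S_+\le(1+\theta+\theta^2)s^2$. It is a limit of symbols, because $\omega-e+\tilde e$ is odd and periodic. ∎

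We now construct the extremal experiment in two settings at once.

- For $\ell=1$, use the scalar model with inputs $(a,b,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$. Put $F(a,z)=f(a,0,z)$ and $B(z)=\partial_bf(0,0,z)$.
- For $\ell=0$, use the control-affine model with $p=1$ and states $(a,z)\in\mathbb R\times\mathbb R^n$. Put $F=f_0$ and $B(z)=f_1(0,z)$. Differentiability is not needed here.

Only the lengthscales of $z$ change. We denote their ratios by $r$ and put $\Pi=\Pi(r)$. In both settings, $F$ and $B$ are independent. For $\ell=1$, this holds because the kernel is even in $b$.

The field $B$ is mean-square continuous, and its variance $v_0$ does not depend on $r$. Let $\alpha(z)\in(0,1]$ be its correlation function under $k_r$. In the corresponding RKHS, $\|\alpha\|^2=1/v_0$.

*Step 1: choice of parameters.* Fix $\epsilon>0$ and put $v=\epsilon v_0/\Pi$. Choose a centered Gaussian function $\phi$ with $\int\phi^2=1$, so narrow that

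$$\operatorname{Var}_{\mathbf 1}\Big(B(0)-\int\phi^2B\Big)\le\epsilon v.\tag{8}$$

Next choose $T$ so large that $(2\pi)^{-n}\int|\hat\phi|^2e^{\|r\omega\|^2/(4T)}d\omega\le1+\epsilon$. Define kernels on $\mathbb R$ by

$$\kappa_+=\int_{t>T}(\pi/t)^{n/2}g_t\,\eta(dt),\qquad\kappa_-=\|\phi\|_{L^1}^2\int_{t\le T}g_t\,\eta(dt).$$

At infinity, $S_-(\omega)=O(e^{-\omega^2/(4T)})$. Since $\eta$ has unbounded support, $S_+(\omega)\ge ce^{-\omega^2/(8T)}$ for some $c>0$. Lemma A.3 therefore provides $h,\chi,\lambda$. Define $A>0$ by $A^2v=\operatorname{Var}_{\kappa_++\kappa_-}\lambda$, and put $H=A\phi/\alpha$.

*Step 2: the experiment.* For all $z$ and all $j\in\mathcal J_\ell$, observe

$$F(jh,z)\qquad\text{and}\qquad Y(z)=\partial_a^\ell F(0,z)-H(z)B(z).\tag{9}$$

The target is $B(0)$. For $\ell=1$, $Y(z)$ is a directional derivative, and the experiment is admissible. For $\ell=0$, $Y(z)$ is the model value at control input $-H(z)$. The value at state $0$ and input $1-H(0)$ is $Y(0)+B(0)$, which has the same conditional variance as $B(0)$.

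*Step 3: short lengthscales.* Let $\Lambda(z)=\lambda(F(\cdot,z))$. The field $\Lambda-HB$ is observed. Integrating it against $-\phi\alpha/A$ gives the estimator $\int\phi^2B-A^{-1}\int\phi\alpha\Lambda$. With $\psi=\phi\alpha$,

$$\operatorname{Var}_{\mathbf 1}\int\psi\Lambda=\int\operatorname{Var}_{g_t}(\lambda)\iint\psi(z)\psi(z')g_t(z-z')\,dz\,dz'\;\eta(dt).$$

The double integral is at most $(\pi/t)^{n/2}$ by Young's inequality, and it is also at most $\|\phi\|_{L^1}^2$. The variance is therefore at most $\operatorname{Var}_{\kappa_++\kappa_-}\lambda=A^2v$. Independence and (8) give $V_{\mathbf 1}\le(1+\epsilon)v$.

*Step 4: long lengthscales.* For $t>T$, the spectral density of $g_t(z/r)$ is at least

$$\Pi\,(\pi/t)^{n/2}\cdot(2\pi)^{-n}e^{-\|r\omega\|^2/(4T)}.$$

Hence the kernel of $F$ dominates $\Pi$ times the tensor product of $\kappa_+$ with the kernel of spectral density $(2\pi)^{-n}e^{-\|r\omega\|^2/(4T)}$. By the choice of $T$ and Lemma A.3,

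$$\|A\chi\otimes\phi\|_r^2\le\frac{(1+\epsilon)A^2\|\chi\|_{\kappa_+}^2}{\Pi}\le\frac{(1+\epsilon)^2}{\Pi v}.$$

All observations (9) vanish on the pair $(F,B)=(A\chi\otimes\phi,\alpha)$, and the target equals one. By (6),

$$\frac1{V_r}\le\frac1{v_0}+\frac{(1+\epsilon)^2}{\Pi v}=\frac{\epsilon+(1+\epsilon)^2}{\Pi v}.$$

Let $\epsilon\to0$ and apply Lemma A.1. This gives $\gamma^2\ge\Pi$ for $\ell=1$ and $\gamma_1^2\ge\Pi$ for $\ell=0$. The reverse inequalities were shown in Section A.1. ∎

### A.4. Proof of Theorem 3.4(b)

By part (c), we may assume that $\eta$ is supported in $(0,b]$. It suffices to treat $d=2n+2$. Write inputs as $(x_1,x_2,z,w)$ with $z,w\in\mathbb R^n$. Give the coordinates of $z$ ratio $R$, and all others ratio one.

The fields $B_i(z,w)=\partial_{x_i}f(0,0,z,w)$, $i=1,2$, are independent of each other and of $f(0,0,\cdot,\cdot)$. After a common normalization, each has the radial kernel with mixing law $\tilde\eta(dt)\propto t\,\eta(dt)$. Since $\eta$ is not a point mass, there are $a_1<a_2$ such that $I_1=(0,a_1]$ and $I_2=[a_2,b]$ have $\tilde\eta$-masses $p_1,p_2>0$. Put

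$$q_i(z,w)=\frac1{p_i}\int_{I_i}e^{-t(\|z\|^2/R^2+\|w\|^2)}\,\tilde\eta(dt).$$

Observe $f(0,0,z,w)$ and $q_2B_1-q_1B_2$ at every $(z,w)$, with target $B_1(0)$. This experiment is admissible.

Under $k_r$, the kernel of $B_i$ dominates $p_i$ times the stationary kernel $q_i$, so $\|q_i\|^2\le1/p_i$. The observations vanish on the pair $(q_1,q_2)$. By (6), $V_r\ge(p_1^{-1}+p_2^{-1})^{-1}$.

To bound $V_{\mathbf 1}$, let $\psi_1,\psi_2$ have norm at most one in the RKHS of $B_1$ under $k$, and suppose that $q_2\psi_1=q_1\psi_2$. Since $t\le b$, all four functions extend to entire functions on $\mathbb C^{2n}$, and the identity persists there.

For $\zeta\in\mathbb C$, let $Z=\sqrt\zeta\,(\xi,i\xi')$, where $\xi,\xi'$ are independent and uniform on the unit sphere of $\mathbb R^n$. Define $\Psi_i(\zeta)=\mathbb E\,\psi_i(Z)$. This is even in $\sqrt\zeta$, hence entire in $\zeta$, and $\Psi_i(0)=\psi_i(0)$.

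The point of this choice is that $Z^\top Z=0$. Let $W$ be the complex conjugate of an independent copy of $Z$. The spectral representation and Cauchy–Schwarz give

$$|\Psi_i(\zeta)|^2\le\int\mathbb E\,e^{-t(Z-W)^\top(Z-W)}\,\tilde\eta(dt)=\int\big(\mathbb E\,e^{2t|\zeta|\xi_1}\big)^2\,\tilde\eta(dt)\le e^{4b^2|\zeta|^2/n},$$

where we used $\mathbb Ee^{s\xi_1}\le e^{s^2/(2n)}$.

On the other hand, $q_i(Z)=p_i^{-1}\int_{I_i}e^{t(1-R^{-2})\zeta}\tilde\eta(dt)$ is deterministic. With $\Delta=(1-R^{-2})(a_2-a_1)$, the identity $q_2\psi_1=q_1\psi_2$ therefore yields

$$|\Psi_1(\zeta)|\le e^{-\Delta\zeta}|\Psi_2(\zeta)|\qquad(\zeta>0).$$

Thus $\log|\Psi_1|\le2b^2L^2/n$ on the disc $|\zeta|\le L$, and this bound improves by $\Delta L/2$ on the slit $[L/2,L]$. Let $c_0>0$ be the harmonic measure of this slit at the origin, which is an absolute constant. A subharmonic function is bounded by the harmonic-measure average of its boundary bounds (the two-constants theorem; Ransford, 1995). Hence

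$$\log|\psi_1(0)|\le2b^2L^2/n-c_0\Delta L/2.$$

Taking $L=c_0\Delta n/(8b^2)$ and using (6) gives $V_{\mathbf 1}\le\exp(-c_0^2\Delta^2n/(16b^2))$. Lemma A.1 completes the proof. ∎

### A.5. Proof of Theorem 3.4(d)

Constants $c,C$ depend only on $\eta$. Let the density bounds hold for $t\ge t_0$, and put $s=\nu+d/2$. The upper density bound gives $1-k(x)\le C\|x\|^{2\nu}$. The lower bound gives

$$S(\omega)\ge c\,\pi^{-d/2}\|\omega\|^{-2s}\int_0^{\|\omega\|^2/(4t_0)}v^{s-1}e^{-v}dv.$$

By Markov's inequality, the integral is at least $\Gamma(s)/2$ when $\|\omega\|^2\ge8t_0s$, where $\Gamma(\cdot)$ is Euler's gamma function. Since $S$ is radially non-increasing,

$$1/S(\omega)\le C\pi^{d/2}\,\Gamma(s)^{-1}\big(\|\omega\|^{2s}+(8t_0s)^s\big).$$

The bump $\Phi(x)=(1-\|x\|^2)_+^s$ has Fourier transform $2^\tau\pi^{d/2}\Gamma(s+1)J_\tau(\|\omega\|)/\|\omega\|^\tau$, where $\tau=s+d/2$. We use $\int_0^\infty J_\tau(t)^2\,dt/t=1/(2\tau)$ (Watson, 1944) and bound $\int\Phi^2$ by the volume of the unit ball. For $0<a\le1$, this gives

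$$\|\Phi(\cdot/a)\|_k^2\le Ca^{-2\nu}\frac{s^2\,\Gamma(s)}{\tau\,\Gamma(d/2)}+C\frac{2^{-d}(8t_0s)^s}{\Gamma(s)\Gamma(d/2+1)}\le Cd^{1+\nu}a^{-2\nu},$$

where the last step follows from Stirling's formula.

Fix a design and a test point $x$. Let $N_\vartheta(a)$ count the inputs with $\|(x_i-x)/\vartheta\|<a$. Let $a_\vartheta$ be the largest $a\le1$ with $a^{2\nu}N_\vartheta(a)\le\sigma_n^2$. It exists and is positive, because $N_\vartheta$ is bounded and left-continuous.

Inserting the bump of radius $a_\vartheta$ into the second form of (5) gives

$$\sigma_\vartheta^2(x)\ge c\,d^{-1-\nu}a_\vartheta^{2\nu}.$$

Conversely, $\sigma_\vartheta^2(x)\le Ca_\vartheta^{2\nu}$. This is trivial if $a_\vartheta>1/2$. Otherwise, more than $\sigma_n^2(2a_\vartheta)^{-2\nu}$ inputs lie within radius $2a_\vartheta$, and averaging them in the first form of (5) proves it.

Finally, $N_r\ge N_{\mathbf 1}$, so $a_r\le a_{\mathbf 1}$. Hence $\sigma_r^2\le Cd^{1+\nu}\sigma_{\mathbf 1}^2$. ∎

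### A.6. Proof of Theorem 3.6

Let $n=d-2$, and let $F,B$ be as in Section A.3 for $\ell=1$. The constants $c_\nu,C_\nu$ depend only on $\nu$ and may change from line to line. We show that $k_\dagger$ must carry spectral mass for all lengthscales in the box at once, and that a collinear design detects the total.

*Step 1: a collinear design.* Repeat measurements in the right inequality of (3). This shows that the noise-free variance under $k_\dagger$ is at most $C$ times the worst-case error variance, over the box, of any fixed linear predictor. Predicting $f(x)$ by $f(0)$ gives $k_\dagger(0)-k_\dagger(x)=O(\|x\|^2)$, so $k_\dagger$ is differentiable.

Let $J=\lceil\nu\rceil$ and $0<h\le1$. Consider predicting $\partial_aF(0,0)$ from $F(jh,0)$, $0\le j\le J$. The difference formula that is exact for polynomials of degree $J$ has error symbol bounded by $C_\nu\min(|\omega|,h^J|\omega|^{J+1})$. Throughout the box, the spectral density along the first axis is at most $C_\nu|\omega|^{-1-2\nu}$. The error variance is therefore at most $C_\nu h^{2\nu-2}$.

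Difference quotients converge to the target in mean square, uniformly over the box. Hence the optimal residual $\lambda$ for this problem under $k_\dagger$ satisfies

$$\operatorname{Var}_\dagger\lambda\le C\,C_\nu h^{2\nu-2}.\tag{10}$$

Put $\Lambda(z)=\lambda(F(\cdot,z))$. This is a stationary field under $k_\dagger$.

*Step 2: probing one frequency.* Let $\alpha(z)=e^{-\|z\|^2}$. For lengthscales $(1,1,r)$ with $r\in[1,R]^n$, the field $B$ has a Matérn kernel of smoothness $\nu-1$. The norms of $\alpha$ in these RKHSs are thus bounded by some finite $b_0$. Choose a centered Gaussian function $\phi$ with $\int\phi^2=1$ and

$$\int\phi(z)^2\,\operatorname{Var}_\dagger^{1/2}\big(B(0)-B(z)\big)\,dz\le\frac1{8b_0}.$$

Neither $b_0$ nor $\phi$ depends on $h$. For $\xi\in\mathbb R^n$, put

$$\psi(z)=\phi(z)\cos(\xi^\top z),\qquad W_h(\xi)=\operatorname{Var}_\dagger\int\psi\alpha\Lambda.$$

Since $\phi^2$ has a positive Fourier transform, $\int\psi^2\ge1/2$. Let $\chi(a)=h\chi_1(a/h)$, where $\chi_1(a)=ae^{-a^2}\prod_{j=1}^J(1-a/j)$.

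Fix $r$, and set $A=b_0/\|\chi\otimes\psi\|_r$ and $H=A\psi/\alpha$. Run the experiment (9) with $0\le j\le J$. Its observations vanish on $(A\chi\otimes\psi,\alpha)$, so $V_r^{1/2}\ge1/(2b_0)$.

Under $k_\dagger$, integrate the observed field $\Lambda-HB$ against $-\psi\alpha/(A\int\psi^2)$. The triangle inequality gives

$$V_\dagger^{1/2}\le\frac1{4b_0}+\frac2AW_h(\xi)^{1/2}.$$

The left inequality of (3) and Lemma A.1 give $V_r\le V_\dagger$. Therefore

$$W_h(\xi)\ge\frac1{64\,\|\chi\otimes\psi\|_r^2}\qquad\text{for all }\xi\text{ and all }r\in[1,R]^n.\tag{11}$$

*Step 3: bounding the norm.* The interval $[h^{-2},(1+1/d)h^{-2}]$ has $\eta$-mass at least $c_\nu h^{2\nu}/d$. For $t$ in this interval, comparing spectral densities on $\mathbb R^{d-1}$ gives $g_t\succeq e^{-1/2}g_{h^{-2}}$. Thus the kernel of $F$ dominates

$$c_\nu d^{-1}h^{2\nu}\,g_{h^{-2}}(a)\,g_{h^{-2}}(z/r).$$

For the first Gaussian factor, $\chi$ has squared norm $C_\nu h^2$. The second has spectral density $h^np_r(h\omega)$, where $p_r(\zeta)=\prod_ir_i(4\pi)^{-1/2}e^{-r_i^2\zeta_i^2/4}$. Also, $|\hat\psi(\omega)|^2\le\frac12|\hat\phi(\omega-\xi)|^2+\frac12|\hat\phi(\omega+\xi)|^2$. For $\xi=\zeta/h$, we obtain

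$$\|\chi\otimes\psi\|_r^2\le C_\nu d\,h^{2-2\nu-n}(2\pi)^{-2n}\int\frac{|\hat\phi(\omega)|^2}{p_r(\zeta+h\omega)}\,d\omega.$$

As $h\to0$, the integral tends to $(2\pi)^n/p_r(\zeta)$ by dominated convergence. Since $W_h$ does not depend on $r$, (11) yields

$$\liminf_{h\to0}h^{2-2\nu-n}W_h(\zeta/h)\ge\frac{c_\nu}d(2\pi)^n\max_rp_r(\zeta).\tag{12}$$

*Step 4: summing over frequencies.* Write $W_h(\xi)$ as the integral of $|\widehat{\psi\alpha}|^2$ against the spectral measure of $\Lambda$. The same splitting of the cosine, Plancherel's theorem and $\int(\phi\alpha)^2\le1$ give

$$\int h^{-n}W_h(\zeta/h)\,d\zeta=\int W_h(\xi)\,d\xi\le(2\pi)^n\operatorname{Var}_\dagger\lambda.$$

By (10), (12) and Fatou's lemma, $C\ge c_\nu d^{-1}\int\max_rp_r$.

The last integral is the normalizer of Shtarkov (1987) for a Gaussian scale family, and it factorizes over coordinates. With $\varphi$ the standard normal density, each factor equals $\int\max_{1\le a\le R}a\varphi(a\zeta)\,d\zeta$. The ranges $|\zeta|\le1/R$ and $|\zeta|\ge1$ together contribute one. In between, the maximizer is $a=1/|\zeta|$, which contributes $2\varphi(1)\log R=\sqrt{2/(\pi e)}\log R$. ∎

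### A.7. Control-Affine Models and Product Kernels

*Proof of Theorem 4.1.* We already know that $\gamma_p\le\gamma_M$. For the converse, we test (2) on vector-valued functions, in the spirit of Nevanlinna–Pick duality (Davidson & Hamilton, 2011).

Let $X=\{x_1=0,x_2,\dots,x_n\}$ consist of $n\ge2$ distinct points. The Gram matrices $K$ and $K_r$ are positive definite. Let $c_X$ be the infimum in Lemma 3.3 when (2) is required only on $X$. For $M=\operatorname{diag}(m)$, the least admissible $c^2$ is

$$\|K^{-1/2}MK_r^{1/2}\|^2=\max_P\,m^\top(K^{-1}\circ P)\,m.$$

Here $\circ$ is the entrywise product, and $P\succeq0$ ranges over the compact convex set with $\operatorname{tr}(K_r^{-1}P)=1$. The objective is convex in $m$ and linear in $P$. By the minimax theorem (Sion, 1958),

$$c_X^2=\max_P\ \inf_{m_1=1}m^\top(K^{-1}\circ P)\,m.$$

Replace a maximizer $P$ by $(1-\epsilon)P+\epsilon K_r/n$. This makes it positive definite and loses at most a factor $1-\epsilon$. Write $P_{ij}=v_i^\top v_j$ with $v_i\in\mathbb R^n$.

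Let $\mathbf f=(f_0,\dots,f_{n-1})$, and observe the components of each $\mathbf f(x_i)$ orthogonal to $v_i$. After a rotation, no $v_i$ is parallel to the first axis. Then $v_i^\perp$ is spanned by vectors of the form $(1,u)$, so these are values of the control-affine model.

Given that the observations vanish, $\mathbf f(x_i)=m_iv_i$, where $m$ is Gaussian. Its precision matrix is $K^{-1}\circ P$ under $k$ and $K_r^{-1}\circ P$ under $k_r$. The variance of $m_1$ is the reciprocal of the minimum of the corresponding quadratic form over $m_1=1$. Under $k$, it is at most $1/((1-\epsilon)c_X^2)$. Under $k_r$, it is at least one, because $m=\mathbf 1$ gives the value $\operatorname{tr}(K_r^{-1}P)=1$. Any test input $(0,u)$ with $(1,u)\not\perp v_1$ has this variance ratio. Hence $\gamma_{n-1}(r)\ge c_X$.

Finally, let $c>\sup_Xc_X$. The functions $m:\mathbb R^d\to[-c,c]$ with $m(0)=1$ that satisfy (2) on $X$ form closed sets with the finite intersection property. By Tychonoff's theorem, one $m$ works for all $X$. Thus $\gamma_M(r)=\sup_Xc_X$. The same compactness shows that the infimum defining $\gamma_M$ is attained when it is finite. ∎

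*Proof of Theorem 4.2.* By Theorem 4.1, monotonicity is equivalent to (2) holding with $c=1$ for every $r\ge1$. Let $D$ be the difference of the two sides of (2). A positive semidefinite kernel with $D(x',x')=0$ satisfies $D(x,x')=0$ for all $x$. Since $D(0,0)=0$, we must have $m(x)=k(x)/k(x/r)$. In one dimension, the resulting condition is (4).

Take $r=(a,1,\dots,1)$ and $x=(x_1,z)$. At $x'=(0,z)$, we have $m(x')=1$, so $D(x',x')=0$. Therefore $D(x,x')=0$, which reads

$$k(x_1,0)\,k(x_1/a,z)=k(x_1,z)\,k(x_1/a,0).$$

Letting $a\to\infty$ gives $k(x_1,z)=k(x_1,0)k(0,z)$. The same holds for every coordinate, so $k$ is a product. Restricting (2) to the axes gives (4).

Conversely, the one-dimensional inequalities (4) multiply to give (2), by the Schur product theorem. ∎

*Proof of Theorem 4.3.* Let $r_j=a$ be the smallest entry of $r$. By Lemma A.2,

$$\gamma_p^2(r)\le\gamma_M^2(a\mathbf 1)\,\gamma_M^2(r/a)\le\prod_{i\ne j}R_i\le\frac{\prod_iR_i}{\min_iR_i}.$$

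For the lower bound, set $r_i=R_i$, except that one coordinate with minimal $R_i$ receives ratio one. All three mixing laws have unbounded support, so the case $\ell=0$ of Section A.3 gives $\gamma_1^2(r)=\Pi(r)$. Setting the other control inputs to zero shows that $\gamma_p\ge\gamma_1$. ∎

*Proof of Theorem 3.7.* The first claim follows from Theorem 4.2. The last follows from Lemma A.2 with $d=1$, since (4) is equivalent to $\gamma_M(a)=1$ for all $a>1$.

Suppose that (4) fails. Then $\gamma_M(a)>1$ for some $a$ in dimension one. By submultiplicativity, we may take $a\le R$. The proof of Theorem 4.1 gives a finite noise-free experiment on $n$ independent copies of the one-dimensional process whose variance ratio exceeds one.

Now take the scalar product-kernel process $f(z,w)$ on $\mathbb R\times\mathbb R^n$, with $r=(a,1,\dots,1)$. Since $\kappa'(0)=0$, the fields $\partial_{w_j}f(z,0)$ are independent of each other and of $f(z,0)$. Each has covariance $-\kappa''(0)>0$ times that of the one-dimensional process. The experiment can therefore be realized as an admissible one for $f$. By Lemma A.1, some noise-free design $X\subset\mathbb R^{n+1}$ and some $x\notin X$ have variance ratio $q>1$.

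In dimension $L(n+1)$, observe the grid $(X\cup\{x\})^L$ except for the test point $(x,\dots,x)$. The Gram matrix of the full grid is a Kronecker power, and the conditional variance is the reciprocal of a diagonal entry of its inverse. The variance ratio is therefore $q^L$. Hence $\Gamma_d(R)\ge q^{\lfloor d/(n+1)\rfloor}$. ∎
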